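# A Short Proof of Higher-Order Bootstrap Coverage for Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Anitescu and Petra on bootstrap confidence intervals for the optimal value of a stochastic program. For their two-sample estimator, the one-sided percentile-t and BCa intervals have coverage error $O(N^{-1}\log^C N)$, and hence $O(N^{-1+a})$ for every $a>0$. We keep their assumptions of bounded data, limited smoothness and a unique nondegenerate solution. We also assume Cramér's condition for the scalar cost at the solution. Such a condition is implicit in their appeal to bootstrap theory, and we show that the theorem is false if it is omitted. The proof consists of one Newton step on the Lagrangian and one Edgeworth expansion, which serves for both the sample and the resample.

**Keywords** Stochastic programming · Nonlinear programming · Bootstrap · Edgeworth expansion

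**Mathematics Subject Classification (2000)** 90C15 · 90C30 · 62F40

## 1 Introduction

We consider confidence intervals for the optimal value of the program

$$\min_{x\in X} f(x):=E_PF(x,u),\qquad X=\{x\in K: g_j(x)=0,\ j\in\mathcal E;\ \ g_j(x)\le 0,\ j\in\mathcal I\}. \tag{1}$$

Here $K\subset\mathbb R^n$ is compact, the finitely many $g_j$ are three times continuously differentiable, and $u$ has law $P$. An i.i.d. sample $u_1,\dots,u_N$ gives the sample average approximation

$$\min_{x\in X} f^N(x):=\frac1N\sum_{j=1}^N F(x,u_j). \tag{2}$$

Anitescu and Petra [1] evaluate a corrected objective at a solution $x^N$ of (2), using a second sample of size $N$, and bootstrap that second sample. Their main result [1, Theorem 5] asserts a coverage error of $O(N^{-1+a})$ for every $a>0$, under assumptions [A0]–[A6] of §4. Their proof eliminates the active constraints by the implicit function theorem and analyzes the reduced program. It then returns to the original variables through a null-space calculation with an auxiliary multiplier. This takes five lemmas and four preliminary theorems, after which Hall's bootstrap theory [8] is invoked at the random point $x^N$. We know of no other proof.

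Our proof rests on two observations. First, the corrected objective is the value predicted by one Newton step for the Lagrangian, taken in the primal and dual variables together. Its error is therefore cubic, and no elimination of variables is needed. The resulting Lemma 1 replaces everything in [1] that precedes the appeal to bootstrap theory.

Second, the linear part of the estimator is uniformly close to one fixed random variable, the centered cost $F(x^*,u)-f(x^*)$ at the solution $x^*$ of (1). A one-dimensional Fourier argument then gives the bootstrap estimates directly, with the uniformity in $x^N$ that the theorem requires. We use no result of [1] and no bootstrap or Edgeworth theorem.

The statement in [1] needs one correction. It omits Cramér's condition, which Hall's theory assumes, and it is false as printed (§5). We supply that condition as [A7], for the scalar $F(x^*,u)$ only.

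The individual techniques are classical. Newton's method for the optimality system and the Newton decrement are described in [13, Chapter 18] and [4, §9.5]. The device of conditioning on all but a block of observations, used in Lemma 2, comes from the theory of U-statistics [5, 3]. Bentkus, Götze and van Zwet [2] prove a much more general expansion under Cramér's condition on the linear part; bounded data and a logarithmic loss are what make our version short. Treating the resample through its empirical characteristic function goes back to Singh [15]. Related bootstrap expansions are due to Helmers [10] and Song [16]. The comparison of BCa and percentile-t endpoints follows Hall [7]. For higher-order intervals for optimal values by a different method, see He and Lam [9].

## 2 Confidence Intervals

An error estimate for a statistic yields a coverage estimate only if the probability that it fails is also controlled. We use the following conventions for this purpose.

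**Notation:** $\Phi$ and $\phi$ are the standard normal distribution function and density, and $z_\alpha=\Phi^{-1}(\alpha)$. We fix $\eta\in(0,1/2)$, consider levels $\alpha\in[\eta,1-\eta]$, take $N$ large, and put

$$\varepsilon=N^{-1/2}\log N .$$

We write $\tilde O(\delta)$ for $O(\delta\log^C N)$. An event has *overwhelming probability* if it fails with probability $O(e^{-c\log^2N})$. The positive constants $c,C$, which may change from line to line, and all bounds implicit in $O$, $\tilde O$ and $o$ are deterministic. They depend only on the program and on $\eta$. For a law $Q$, we denote by $Q_N$ the empirical law of $N$ independent draws from $Q$.

We need two classical inequalities.

*Hoeffding's inequality* [11]. If $\zeta_1,\dots,\zeta_k$ are independent, centered and bounded in modulus by $b$, and $k\le N$, then $\mathbb P(|\sum_j\zeta_j|\ge t\sqrt N)\le 2e^{-t^2/(2b^2)}$ for $t>0$.

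Suppose that $h(y,u)$ is bounded and Lipschitz in $y$, with fixed constants, and that $y$ ranges over a set of fixed dimension and diameter $O(\sqrt N)$. Such a set has a $1/N$-net of polynomial size. Applying Hoeffding's inequality on the net, coordinate by coordinate, gives

$$\sup_y|E_{Q_N}h(y,u)-E_Qh(y,u)|\le\varepsilon\quad\text{with overwhelming probability, uniformly in }Q. \tag{3}$$

*Esseen's inequality* [14, Chapter V, §1]. Let $T$ have characteristic function $\chi$. Let $G$ be differentiable and of bounded variation, with $G(-\infty)=0$, $G(\infty)=1$ and $\gamma(t)=\int e^{ity}\,dG(y)$. Then, for every $\tau>0$ and an absolute constant $C$,

$$\sup_y|\mathbb P(T\le y)-G(y)|\le C\int_{-\tau}^{\tau}\frac{|\chi(t)-\gamma(t)|}{|t|}\,dt+\frac{C\sup|G'|}{\tau}. \tag{4}$$

## 3 Bootstrap Confidence Intervals

### 3.1 The Estimator

Let $x^N$ be a measurably chosen solution of (2) and $\lambda^N$ its Lagrange multiplier. Let $J$ be the Jacobian at $x^N$ of the constraints active there, equalities included. The columns of $H(x,u)$ are the one-sided directional derivatives of $\nabla_xF(x,u)$ along the coordinate vectors. Define

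$$r(u)=\begin{pmatrix}\nabla_xF(x^N,u)+\sum_j\lambda_j^N\nabla g_j(x^N)\\0\end{pmatrix},\qquad M(u)=\begin{pmatrix}H(x^N,u)+\sum_j\lambda^N_j\nabla^2g_j(x^N)&J^T\\J&0\end{pmatrix}.$$

We regard $Z(u)=(F(x^N,u),r(u),M(u))$ as a single vector and set

$$\Upsilon(Q)=\psi(E_QZ),\qquad \psi(y,r,M)=y-\tfrac12r^TM^{-1}r. \tag{5}$$

Let $\hat P=P_N$ be the empirical law of a second, independent sample $v_1,\dots,v_N$. Then $\Upsilon(P)$ and $\hat\Upsilon=\Upsilon(\hat P)$ are the quantities (69) and (85) of [1]. The influence function and the asymptotic variance are

$$\ell_Q(u)=\nabla\psi(E_QZ)\cdot(Z(u)-E_QZ),\qquad \sigma^2(Q)=E_Q\ell_Q^2, \tag{6}$$

and we write $\hat\sigma=\sigma(\hat P)$. The standardized and studentized statistics are

$$T_0(Q)=\sqrt N\,\frac{\Upsilon(Q_N)-\Upsilon(Q)}{\sigma(Q)},\qquad T_1(Q)=\sqrt N\,\frac{\Upsilon(Q_N)-\Upsilon(Q)}{\sigma(Q_N)}. \tag{7}$$

Taking $Q=P$ gives the sampling statistics. Taking $Q=\hat P$, conditionally on both samples, gives their bootstrap versions. A nonzero number divided by zero is read as $\pm\infty$, according to its sign. Any other undefined quantity may be assigned an arbitrary value.

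### 3.2 Percentile-t and BCa Intervals

The $\alpha$-quantile of a distribution function $G$ is $G^{-1}(\alpha)=\inf\{y:G(y)\ge\alpha\}$. With $\hat y_\alpha$ the bootstrap $\alpha$-quantile of $T_1(\hat P)$, the percentile-t interval is

$$\hat J_1(\alpha)=(-\infty,\ \hat\Upsilon-N^{-1/2}\hat\sigma\,\hat y_{1-\alpha}). \tag{8}$$

Let $\hat G$ be the bootstrap distribution function of $\Upsilon(\hat P_N)$. Efron's BCa interval [6] is

$$\hat J_{1,BCa}(\alpha)=\big(-\infty,\ \hat G^{-1}(\Phi(z'))\big),\qquad z'=\hat m+\frac{z_\alpha+\hat m}{1-\hat a(z_\alpha+\hat m)}, \tag{9}$$

where

$$\hat m=\Phi^{-1}(\hat G(\hat\Upsilon)),\qquad \hat a=\frac{\sum_jd_j^3}{6\,(\sum_jd_j^2)^{3/2}}.$$

We allow both the plug-in choice $d_j=\ell_{\hat P}(v_j)$ and the jackknife choice $d_j=N^{-1}\sum_k\hat\Upsilon_{(k)}-\hat\Upsilon_{(j)}$, where $\hat\Upsilon_{(j)}$ is computed without $v_j$. These are the standard definitions intended in [1], whose formulas (28), (41) and (43) contain misprints.

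## 4 Asymptotic Results for Stochastic Programs

Our assumptions are the following.

- **[A0]** The random variable $u$ takes values in a compact set $B_u$.
- **[A1]** The gradient $\nabla_xF$ is directionally differentiable in $x$. The functions $F$, $\nabla_xF$ and $H$ are measurable and bounded on $K\times B_u$, and the first two are Lipschitz in $x$, uniformly in $u$.
- **[A2]** The function $f$ is twice continuously differentiable on $K$, with Lipschitz Hessian.
- **[A3]** Problem (1) has a unique solution $x^*$, which is interior to $K$.
- **[A4]** The gradients $\nabla g_j(x^*)$, $j\in A$, are linearly independent, where $A$ consists of $\mathcal E$ and the inequalities active at $x^*$.
- **[A5]** The multiplier $\lambda^*$ at $x^*$ satisfies $\lambda_j^*>0$ for $j\in A\cap\mathcal I$.
- **[A6]** The matrix $\nabla^2f(x^*)+\sum_j\lambda_j^*\nabla^2g_j(x^*)$ is positive definite on the null space of the Jacobian $\nabla g_A(x^*)$.
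- **[A7]** $\limsup_{|s|\to\infty}|E_Pe^{isF(x^*,u)}|<1$.

**Discussion** Assumptions [A0]–[A6] are those of [1]. In [A1] we have written out the boundedness and Lipschitz properties that [1] uses in proving its Lemma 1 and Theorem 1. By dominated convergence, $E_P\nabla_xF=\nabla f$ and $E_PH=\nabla^2f$ in the interior of $K$.

Assumption [A7] holds whenever the law of $F(x^*,u)$ has a nonzero absolutely continuous component. Hall's theory assumes Cramér's condition for the whole vector being averaged, and the cost is one of its coordinates. Assuming that condition in a neighborhood of $x^*$, which is where [1] applies the theory, therefore implies [A7].

### 4.1 A Newton Step on the Lagrangian

Let $\mathcal L(x,\lambda_A)=f(x)+\lambda_A^Tg_A(x)$. All derivatives of $\mathcal L$ are taken in both arguments. The point $(x^*,\lambda_A^*)$ is stationary, with value $f(x^*)$, and the Hessian of $\mathcal L$ is Lipschitz near it.

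The Hessian $M^*$ at this point is invertible. Indeed, if $M^*(d,e)=0$, then $\nabla g_A(x^*)d=0$. Multiplying the first block row by $d^T$ gives $d=0$ by [A6], and then $e=0$ by [A4]. Put $\mu^*=(f(x^*),0,M^*)$.

**Lemma 1** *Assume [A0]–[A6]. With overwhelming probability, the active set at $x^N$ is $A$, the multiplier $\lambda^N$ exists and is unique, and*

$$|x^N-x^*|+|\lambda^N-\lambda^*|=O(\varepsilon),\qquad E_PZ=\mu^*+O(\varepsilon),\qquad \Upsilon(P)=f(x^*)+O(\varepsilon^3). \tag{10}$$

*Proof* By (3), we may assume that $f^N$ and $\nabla f^N$ are uniformly within $\varepsilon$ of their expectations. Then $f(x^N)\le f(x^*)+2\varepsilon$. Compactness of $X$ and uniqueness of $x^*$ give $x^N=x^*+o(1)$.

Consequently $x^N$ is interior to $K$, the constraints outside $A$ are inactive at $x^N$, and $\nabla g_A(x^N)$ has full row rank. The Karush–Kuhn–Tucker conditions thus hold with a unique multiplier, which vanishes outside $A$ and satisfies

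$$\nabla f^N(x^N)+\nabla g_A(x^N)^T\lambda_A^N=0.$$

Full rank implies $\lambda^N=\lambda^*+o(1)$. By [A5] and complementarity, $g_A(x^N)=0$.

It follows that the value, gradient and Hessian of $\mathcal L$ at $(x^N,\lambda_A^N)$ are exactly the three components of $E_PZ$:

$$f(x^N),\qquad \bar r=E_Pr=\begin{pmatrix}\nabla f(x^N)-\nabla f^N(x^N)\\0\end{pmatrix}=O(\varepsilon),\qquad \bar M=E_PM=M^*+o(1).$$

Let $\Delta=(x^*-x^N,\lambda_A^*-\lambda_A^N)$. Stationarity at $(x^*,\lambda_A^*)$ gives $0=\bar r+\bar M\Delta+O(|\Delta|^2)$. Since $\bar M^{-1}$ is bounded and $\Delta=o(1)$, we obtain first $\Delta=O(\varepsilon)$ and then $\Delta=-\bar M^{-1}\bar r+O(\varepsilon^2)$. This proves the first two estimates in (10). Finally, Taylor's formula gives

$$f(x^*)=f(x^N)+\bar r^T\Delta+\tfrac12\Delta^T\bar M\Delta+O(\varepsilon^3)=f(x^N)-\tfrac12\bar r^T\bar M^{-1}\bar r+O(\varepsilon^3).\qquad\square$$

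**Discussion** For any random endpoint $e$, Lemma 1 places $\mathbb P(f(x^*)<e)$ between the two probabilities $\mathbb P(\Upsilon(P)\pm C\varepsilon^3<e)$, up to an error $O(N^{-1})$. In [1, (77)–(79)], bootstrap theory is invoked to evaluate such probabilities as $\alpha+O(N^{-1+a})$. With that input granted, the proof ends here. The rest of this section proves the input.

### 4.2 One Expansion for the Sample and the Resample

Assume [A0]–[A7], and fix a first sample for which the conclusions of Lemma 1 hold. Then $Z$ is a deterministic function of $u$ with $\sup|Z|=O(1)$. By [A7], $\sigma_*^2=\operatorname{Var}_PF(x^*,u)$ is positive. Set

$$Y(u)=(F(x^*,u)-f(x^*))/\sigma_*.$$

Call a law $Q$ on $B_u$ *close to $P$* if $|E_Qh-E_Ph|\le\varepsilon$ for

- every monomial $h$ of degree at most three in the coordinates of $Z$, and
- every $h=e^{isY}$ with $|s|\le\sqrt N$.

The law $P$ is close to itself. By (3), $\hat P$ is close to $P$ with overwhelming probability.

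Let $Q$ be close to $P$. The function $\psi$ is smooth near $\mu^*$, and $\nabla\psi(\mu^*)=(1,0,0)$ because the correction in (5) is quadratic in $r$. Hence (6) and (10) give, uniformly in $u$,

$$\sigma(Q)=\sigma_*+O(\varepsilon),\qquad \xi:=\ell_Q/\sigma(Q)=Y+O(\varepsilon). \tag{11}$$

We have $E_Q\xi=0$ and $E_Q\xi^2=1$, and we write $\kappa=E_Q\xi^3$.

The only further use of [A7] is the following bound. If $h$ is real, $E_Qh=0$ and $\sup|h-\xi|=O(\varepsilon)$, then

$$|E_Qe^{ish}|\le e^{-c\min(s^2,1)}\qquad\text{for }|s|\le\sqrt N/\log^2N. \tag{12}$$

For $|s|$ below a small constant $s_0$, this follows from Taylor's formula, since $h$ is bounded and $E_Qh^2=1+o(1)$. For the remaining $s$, closeness and (11) give

$$|E_Qe^{ish}-E_Pe^{isY}|=O((1+|s|)\varepsilon)=o(1).$$

Moreover, $\sup_{|s|\ge s_0}|E_Pe^{isY}|<1$. This follows from [A7] and continuity, because a characteristic function of modulus one at some $s\neq0$ has modulus one at every multiple of $s$.

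**Lemma 2** *Let $Q$ be close to $P$. Let $V(u)$ be a vector of fixed dimension with $E_QV=0$ and $\sup|V|=O(1)$, and let $q$ be a quadratic form with coefficients $O(1)$. Put $S=\sqrt N\,E_{Q_N}\xi$ and $W=\sqrt N\,E_{Q_N}V$. Then, uniformly in $y$,*

$$\mathbb P\big(S+N^{-1/2}q(W)\le y\big)=\Phi(y)-N^{-1/2}p(y)\phi(y)+\tilde O(N^{-1}), \tag{13}$$

*where $p(y)=E_Qq(V)+\big(\kappa/6+q(E_Q[\xi V])\big)(y^2-1)$.*

*Proof* We drop the subscript $Q$. Let $T=S+N^{-1/2}q(W)$, $\chi(t)=Ee^{itT}$ and $s=t/\sqrt N$. The function $G=\Phi-N^{-1/2}p\phi$ has transform

$$\gamma(t)=e^{-t^2/2}\Big[1+N^{-1/2}\Big(it\,Eq(V)+(it)^3\big(\kappa/6+q(E[\xi V])\big)\Big)\Big].$$

We apply (4) with $\tau=N/\log^2N$. It suffices to show that $\chi-\gamma=|t|\,\tilde O(N^{-1})$ for $|t|\le\log N$, and that $\chi-\gamma=\tilde O(N^{-1})$ for $\log N\le|t|\le\tau$.

**Low frequencies.** Put $\rho=Ee^{is\xi}$. Since $\log\rho=-s^2/2+\kappa(is)^3/6+O(s^4)$,

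$$\rho^N=e^{-t^2/2}\big(1+N^{-1/2}\kappa(it)^3/6\big)+|t|\,\tilde O(N^{-1}).$$

Since $E|W|^4=O(1)$,

$$\chi(t)=\rho^N+is\,E[q(W)e^{itS}]+O(s^2).$$

Separate the diagonal and off-diagonal terms of $q(W)$, with $q$ extended to complex vectors as a polynomial. Using $E[Ve^{is\xi}]=isE[\xi V]+O(s^2)$, we get

$$\begin{aligned}E[q(W)e^{itS}]&=\rho^{N-1}E[q(V)e^{is\xi}]+(N-1)\rho^{N-2}q(E[Ve^{is\xi}])\\&=e^{-t^2/2}\big(Eq(V)+(it)^2q(E[\xi V])\big)+\tilde O(N^{-1/2}).\end{aligned}$$

These three displays give the first estimate.

**High frequencies.** Here $\gamma(t)=O(e^{-c\log^2N})$, so we need only bound $\chi$. We have $\varepsilon\le|s|\le\sqrt N/\log^2N$, and therefore

$$k:=\big\lceil\log^2N/\min(s^2,1)\big\rceil\le N,\qquad s^2k^2=\tilde O(\max(s^2,s^{-2}))=\tilde O(N).$$

Write $W=W'+W''$, where $W'$ is the contribution of the first $k$ draws, and condition on the other draws. By Hoeffding's inequality, we may assume $|W''|\le\log N$ at a cost of $O(e^{-c\log^2N})$. Up to an additive constant, $tT$ now equals

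$$s\sum_{j\le k}h_j+s\,q(W'),$$

where $h_j$ is the value at the $j$th draw of $h=\xi+N^{-1/2}\nabla q(W'')\cdot V$. This function satisfies the hypotheses of (12).

Replace $e^{isq(W')}$ by $1+isq(W')$. The error in the expectation is

$$O(s^2E|W'|^4)=O(s^2k^2/N^2)=\tilde O(N^{-1}).$$

The expression $1+isq(W')$ is a sum of $k^2+1$ bounded terms, each depending on at most two draws. Multiply any one of them by $\prod_{j\le k}e^{ish_j}$ and take the expectation. At least $k-2$ factors $Ee^{ish}$ split off, so by (12) the result is $O(e^{-c\log^2N})$. Thus $\chi(t)=\tilde O(N^{-1})$. $\square$

**Lemma 3** *For every $Q$ close to $P$ there are even polynomials $p_0,p_1$ of degree at most two such that, uniformly in $y$,*

$$\mathbb P(T_\nu(Q)\le y)=\Phi(y)-N^{-1/2}p_\nu(y)\phi(y)+\tilde O(N^{-1}),\qquad \nu=0,1, \tag{14}$$

*and*

$$p_0(y)+p_1(y)=2p_0(0)-\kappa y^2/6. \tag{15}$$

*Their coefficients and $\kappa$ are $O(1)$, and lie within $O(\varepsilon)$ of their values at $Q=P$.*

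*Proof* Put

$$D=Z-E_QZ,\qquad B=\frac{\nabla^2\psi(E_QZ)}{2\sigma(Q)},\qquad w=E_Q[\xi D],\qquad \beta=w^TBw.$$

Take $V=(\xi,\xi^2-1,D)$ and write $W=(S,R,U)$. By (3), with overwhelming probability the first and second moments of $V$ under $Q_N$ are within $\varepsilon$ of those under $Q$. In particular $W=O(\log N)$. On this event, Taylor expansion of $\psi$ gives

$$T_0=S+N^{-1/2}U^TBU+\tilde O(N^{-1}).$$

Taylor expansion of $\nabla\psi$ gives

$$\frac{\sigma^2(Q_N)}{\sigma^2(Q)}=\operatorname{Var}_{Q_N}\big(\xi+2N^{-1/2}U^TBD\big)+O(\varepsilon^2)=1+N^{-1/2}(R+4w^TBU)+O(\varepsilon^2),$$

where $U$ is held fixed in the variance. Therefore

$$T_1=S+N^{-1/2}\big(U^TBU-S(R/2+2w^TBU)\big)+\tilde O(N^{-1}).$$

The approximating function in (13) has bounded derivative, so remainders of size $\tilde O(N^{-1})$ do not affect that expansion. Lemma 2 thus applies to both statistics.

We have $E_Q[\xi V]=(1,\kappa,w)$. For the form $q=S(R/2+2w^TBU)$, both $E_Qq(V)$ and $q(E_Q[\xi V])$ equal $\kappa/2+2\beta$. Hence (14) holds with

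$$p_0(y)=E_Q[D^TBD]+(\kappa/6+\beta)(y^2-1),\qquad p_1(y)=p_0(y)-(\kappa/2+2\beta)y^2.$$

Adding these gives (15). The coefficients and $\kappa$ are smooth functions of the moments of $Z$ of order at most three. Their derivatives are bounded, by (10) and (11), which proves the last assertion. $\square$

### 4.3 Application to the Optimal Value

We can now prove [1, Theorem 5], with Cramér's condition made explicit and with a sharper remainder.

**Theorem 1** *Assume [A0]–[A7], and let $\hat J(\alpha)$ be either interval (8) or interval (9). Then, uniformly for $\alpha\in[\eta,1-\eta]$,*

$$\mathbb P\big(f(x^*)\in\hat J(\alpha)\big)=\alpha+O(N^{-1}\log^CN).$$

*In particular, the coverage error is $O(N^{-1+a})$ for every $a>0$.*

*Proof* Condition on a first sample as in §4.2, and let $p_0,p_1,\kappa$ denote the values at $Q=P$.

**Quantiles.** By the last assertion of Lemma 3, (14) holds with these same polynomials for every $Q$ close to $P$. Taylor's formula then gives, uniformly for bounded $z$ and $|\delta|\le N^{-1/2}$,

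$$\mathbb P\big(T_\nu(Q)\le z+N^{-1/2}p_\nu(z)+\delta\big)=\Phi(z+\delta)+\tilde O(N^{-1}). \tag{16}$$

Taking $\delta=\pm N^{-1}\log^CN$ with $C$ large shows that the $\Phi(z)$-quantile of $T_\nu(Q)$ is

$$z+N^{-1/2}p_\nu(z)+\tilde O(N^{-1}). \tag{17}$$

**Endpoints.** Suppose that $\hat P$ is close to $P$, and let $z=z_\alpha$. We claim that both intervals have an upper endpoint of the form

$$\hat\Upsilon+N^{-1/2}\hat\sigma\big(z-N^{-1/2}p_1(z)+\tilde O(N^{-1})\big). \tag{18}$$

For (8), this follows from (17) at $-z$, since $p_1$ is even.

For (9), we expand $\hat m$ and $\hat a$. Formula (14) at $y=0$ gives $\hat m=-N^{-1/2}p_0(0)+\tilde O(N^{-1})$. The plug-in acceleration equals $N^{-1/2}/6$ times the value of $\kappa$ at $\hat P$, so $\hat a=N^{-1/2}\kappa/6+\tilde O(N^{-1})$. The same holds for the jackknife. Indeed, deleting $v_j$ changes $E_{\hat P}Z$ by $-(Z(v_j)-E_{\hat P}Z)/(N-1)$, so that $(N-1)d_j=\ell_{\hat P}(v_j)+O(N^{-1})$. By (15),

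$$z'=z+2\hat m+\hat az^2+\tilde O(N^{-1})=z-N^{-1/2}\big(p_0(z)+p_1(z)\big)+\tilde O(N^{-1}).$$

The BCa endpoint is $\hat\Upsilon$ plus $N^{-1/2}\hat\sigma$ times the $\Phi(z')$-quantile of $T_0(\hat P)$. Applying (17) at $z'$ cancels $p_0$ and gives (18).

**Coverage.** Lemma 1 gives $f(x^*)=\Upsilon(P)+\tilde O(N^{-3/2})$, and (11) bounds $\hat\sigma$ away from zero when $\hat P$ is close to $P$. By (18), with overwhelming probability the event $f(x^*)\in\hat J(\alpha)$ therefore lies between the two events

$$T_1(P)>-z+N^{-1/2}p_1(-z)\pm N^{-1}\log^CN,$$

for a suitable $C$. Given the first sample, these thresholds are deterministic. By (16), each event has probability $1-\Phi(-z)+\tilde O(N^{-1})=\alpha+\tilde O(N^{-1})$.

All bounds are uniform over the first samples under consideration, and those samples have overwhelming probability. Averaging over the first sample completes the proof. $\square$

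## 5 Examples

Both examples have $X=K=[-1,1]$ and satisfy [A0]–[A6].

**Assumption [A7] cannot be omitted.** Let $F(x,u)=x^2+u$, where $u$ equals $0$ or $1$ with probability $1/2$ each. Then $x^N=0$, $f(x^*)=1/2$ and $\hat\Upsilon=k/N$, where $k=\sum_jv_j$.

For $0<k<N$, the resampled count $k^*$ is binomial with integer mean $k$, and $T_1(\hat P)$ has the sign of $k^*-k$. Such a binomial variable satisfies $\mathbb P(k^*<k)<1/2<\mathbb P(k^*\le k)$ [12]. Hence $\hat y_{1/2}=0$ and $\hat J_1(1/2)=(-\infty,k/N)$. For even $N$,

$$\mathbb P\big(f(x^*)\in\hat J_1(1/2)\big)=\frac12-2^{-N-1}\binom N{N/2}+O(2^{-N})=\frac12-\frac{1+o(1)}{\sqrt{2\pi N}}.$$

The conclusion of [1, Theorem 5] thus fails under [A0]–[A6] alone.

**Assumption [A7] is weaker than Cramér's condition for the whole vector.** Let $F(x,u)=x^2+\max(x-u,0)^2$, with $u$ uniform on $[-1,1]$. Then $f(x)=x^2+(x+1)^3/6$ and $x^*=2\sqrt2-3$. The law of $F(x^*,u)$ has a nonzero absolutely continuous component, so Theorem 1 applies. However, $H(x,u)$ takes only the values $2$ and $4$, so the vector $(F,\nabla_xF,H)$ fails Cramér's condition at every $x$.

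## 6 Conclusions

Under [A0]–[A7], both bootstrap intervals of Anitescu and Petra have coverage error $O(N^{-1}\log^CN)$. The optimization part of the proof reduces to Taylor's formula at a nondegenerate stationary point of the Lagrangian. The statistical part reduces to one expansion that is uniform over laws close to $P$.

As in [1], the result concerns exact bootstrap quantiles and two independent samples, and it requires a Lipschitz Hessian for the expected cost. We have not addressed intervals built from a single sample, or recourse problems for which [A2] fails.

## References

1. Anitescu, M., Petra, C.G.: Higher-order confidence intervals for stochastic programming using bootstrapping. Preprint ANL/MCS-P1964-1011, Argonne National Laboratory (2011)
2. Bentkus, V., Götze, F., van Zwet, W.R.: An Edgeworth expansion for symmetric statistics. Ann. Statist. 25, 851–896 (1997)
3. Bickel, P.J., Götze, F., van Zwet, W.R.: The Edgeworth expansion for U-statistics of degree two. Ann. Statist. 14, 1463–1484 (1986)
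4. Boyd, S., Vandenberghe, L.: Convex Optimization. Cambridge University Press (2004)
5. Callaert, H., Janssen, P., Veraverbeke, N.: An Edgeworth expansion for U-statistics. Ann. Statist. 8, 299–312 (1980)
6. Efron, B.: Better bootstrap confidence intervals. J. Amer. Statist. Assoc. 82, 171–185 (1987)
7. Hall, P.: Theoretical comparison of bootstrap confidence intervals. Ann. Statist. 16, 927–953 (1988)
8. Hall, P.: The Bootstrap and Edgeworth Expansion. Springer (1992)
9. He, S., Lam, H.: Higher-order expansion and Bartlett correctability of distributionally robust optimization. arXiv:2108.05908 (2021)
10. Helmers, R.: On the Edgeworth expansion and the bootstrap approximation for a Studentized U-statistic. Ann. Statist. 19, 470–484 (1991)
11. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30 (1963)
12. Jogdeo, K., Samuels, S.M.: Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. Ann. Math. Statist. 39, 1191–1195 (1968)
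13. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer (2006)
14. Petrov, V.V.: Sums of Independent Random Variables. Springer (1975)
15. Singh, K.: On the asymptotic accuracy of Efron's bootstrap. Ann. Statist. 9, 1187–1195 (1981)
16. Song, K.: A uniform-in-P Edgeworth expansion under weak Cramér conditions. arXiv:1806.01431 (2018)
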